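# MINIMAX DENSITY ESTIMATION ALONG SLOWLY MIXING GEODESIC LÉVY WALKS: THE RATE DEPENDS ON THE GLOBAL GEOMETRY

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous estimons en un point la densité marginale, $s$-höldérienne, d'une marche de Lévy géodésique stationnaire sur une variété riemannienne fermée de dimension $d\ge2$. La loi des vols est inconnue, comparable à une loi isotrope, et le coefficient de mélange est d'ordre $u^{-\beta}$. Pour $\beta\ne1$, la vitesse minimax en probabilité est $T^{-s/D}$, où $D=\max\{2s+d-1,\ s+s/\beta+\delta\}$, avec $\delta=0$ sur les variétés plates ou à courbure strictement négative, $\delta=d-r$ sur les espaces symétriques compacts de rang $r$, et $\delta=d-1$ en un pôle de révolution. Pour $\beta<1$, deux variétés isométriques au voisinage du point peuvent ainsi avoir des exposants différents.

**Mots-clés.** *Bornes minimax, estimateur à noyau, flot géodésique, marche de Lévy, mélange fort.*

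**Abstract.** We estimate at a point the $s$-Hölder marginal density of a stationary geodesic Lévy walk, observed on $[0,T]$, on a closed Riemannian manifold of dimension $d\ge2$. The law of the flights is unknown but comparable to an isotropic law, and the mixing coefficient is of order $u^{-\beta}$. For $\beta\neq1$ the minimax rate in probability is $T^{-s/D}$, where $D=\max\{2s+d-1,\ s+s/\beta+\delta\}$, with $\delta=0$ on flat and on negatively curved manifolds, $\delta=d-r$ on compact symmetric spaces of rank $r$, and $\delta=d-1$ at a pole of revolution. For $\beta<1$, two manifolds that are isometric near the point can therefore have different exponents. In the same cases we find the order of the minimax mean squared error, and we determine exactly when the continuous time version of Pelletier's estimator attains it.

**Keywords.** *Minimax lower bounds, kernel density estimation, geodesic flow, Lévy walk, strong mixing.*

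## 1 Introduction

Kouadio, Monsan and Yao, cited below as KMY, extend the kernel estimator of Pelletier, B. (2005) to stationary continuous time processes on a compact manifold. For twice differentiable densities they bound its mean squared error by $O(h^4+1/(Th^d))$, which gives the rate $T^{-4/(4+d)}$. Following Bosq, D. (1998), they use two assumptions on the dependence. The first, $\mathbf H(\Gamma,q)$, is an $L^q$ bound on bivariate densities. The second, $\mathbf M(\gamma,\beta)$, is polynomial mixing, with $\beta\ge2(q-1)/(q-2)$.

The manifold enters this rate only through its dimension. The same is true for independent data over the usual smoothness classes (Cleanthous et al. (2020)), and for elliptic diffusions in Wasserstein distance (Divol et al. (2024)). In Euclidean space, the local behaviour of the paths is known to change the rate: see Castellana, J. V. and Leadbetter, M. R. (1986), Sköld, M. and Hössjer, O. (1999), and Blanke, D. and Bosq, D. (2000). Deb, N. and Mukherjee, D. (2024) show that some nonparametric rates survive non-summable mixing.

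We ask how far the conclusion of KMY extends when both dependence assumptions are relaxed, and we show that the answer depends on the global geometry. Our examples are Lévy walks (see Zaburdaev et al. (2015)). A particle follows a geodesic at unit speed for a heavy-tailed time, turns, and starts again, according to an unknown rule that may depend on its position. These processes have $\alpha(u)\asymp u^{-\beta}$, where $\beta>0$ is arbitrary, and they never satisfy $\mathbf H(\Gamma,q)$.

For $\beta>1$ and smoothness $2$, the minimax mean squared error over our class of walks has order $T^{-4/(3+d)}$ on every closed manifold, which is faster than the rate of KMY. For $\beta<1$ the manifold matters. For instance, $d=s=2$ and $\beta=4/5$ give the following orders.

| Surface | Minimax MSE | Estimator of KMY, best bandwidth |
|---|---|---|
| flat or hyperbolic | $T^{-4/5}$ | $T^{-4/5}$ |
| round sphere | $T^{-8/11}$ | $T^{-16/25}$ |

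The cause is conservation of angular momentum. On a sphere, a long flight that passes near $x$ keeps coming back, so a few such flights carry much of the local mass.

The closest work we know on the geometric side is Chaubet et al. (2022), continued in Chaubet et al. (2026). It compares spheres, tori, Anosov manifolds and Zoll surfaces through the hitting times of small balls by geodesic Lévy *flights*, which are jump processes. To our knowledge, the minimax rates below are new.

## 2 General framework

Let $(\mathcal M,g)$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$. Densities are taken with respect to the normalized volume $\mu=\mu_g/\mu_g(\mathcal M)$. The unit tangent bundle $S\mathcal M$ carries the Liouville probability $m$, which is invariant under the geodesic flow $\varphi_t$. We write $\gamma_v(t)$ for the base point of $\varphi_tv$. For a function $\psi$ on $S\mathcal M$, $\overline\psi(y)$ denotes its average over $S_y\mathcal M$.

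Fix $\beta>0$ and $\Lambda>1$. A *flight* is a pair $(v,\ell)\in S\mathcal M\times(0,\infty)$. The reference law on flights is
$$\rho=m\otimes w(\ell)\,d\ell,\qquad w(\ell)=(1+\beta)(1+\ell)^{-2-\beta},\qquad\int\ell\, w(\ell)\,d\ell=1/\beta .$$
A *flight law* is a probability $\nu=p\rho$ with $\Lambda^{-1}\le p\le\Lambda$, under which $\gamma_v(0)$ and $\gamma_v(\ell)$ have the same distribution $\bar\nu$.

The associated *geodesic Lévy walk* runs along its flights at unit speed. When a flight ends at $y$, the next is drawn from $\nu$ conditioned on $\gamma_v(0)=y$. This conditional law has a density between $\Lambda^{-2}$ and $\Lambda^2$ with respect to a uniform direction and $w(\ell)d\ell$.

We take the stationary version $(X_t,t\in\mathbb R)$, with law $\mathbb P_\nu$. The flight in progress at time $0$ has law $\ell\,\nu/\nu(\ell)$, and time $0$ is uniformly placed in it. The marginal density is
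$$f_\nu(y)=\frac1{\nu(\ell)}\int_0^\infty w(\ell)\int_0^\ell\overline{p(\varphi_{-t}\,\cdot\,,\ell)}(y)\,dt\,d\ell\ \le\ \Lambda^2. \tag{1}$$
The choice $p=1$ gives the isotropic walk, with $f_\rho=1$.

Let $0<t_1<t_2<\dots$ be the turning times, and let $Z_i=(v_i,\ell_i)$ be the flight starting at $t_i$. Almost surely the direction changes at each $t_i$, so the turning times can be read from the path. The law of $(X_0,X_u)$ charges the null set $\{(\gamma_v(0),\gamma_v(u)):v\in S\mathcal M\}$ for every $u$, so $\mathbf H(\Gamma,q)$ fails.

**Proposition 2.1.** The strong mixing coefficients of $X$ satisfy $\alpha(u)\asymp u^{-\beta}$ for $u\ge1$, uniformly over flight laws.

We wish to estimate $f_\nu(x)$, for a given $x\in\mathcal M$, from $(X_t,0\le t\le T)$. Throughout, $T$ is large, and the constants in $\lesssim$ and $\asymp$ do not depend on $\nu$, $T$ or the tuning parameters.

### 2.1 The kernel density estimators

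For $0<h\le h_0:=\min\{1/2,\operatorname{inj}(\mathcal M)/10\}$, put
$$K_h(y)=\frac{\mu_g(\mathcal M)}{h^d}\,\frac{K(d(x,y)/h)}{|g_x(\exp_x^{-1}y)|^{1/2}},\qquad I_h(v,\ell)=\int_0^\ell K_h(\gamma_v(t))\,dt,$$
where $|g_x|^{1/2}$ is the volume density in normal coordinates. The estimator of KMY is
$$f_T(x)=\frac1T\int_0^TK_h(X_t)\,dt .$$
We also use a version that discards the flights longer than $L$, where $1\le L\le T/2$:
$$\hat f_T(x)=\frac{\sum_{t_i\le T-L}I_h(Z_i)\mathbf 1_{\{\ell_i\le L\}}}{\sum_{t_i\le T-L}\ell_i\mathbf 1_{\{\ell_i\le L\}}},\quad\text{projected onto }[0,\Lambda^2], \tag{2}$$
with $0/0=0$.

**Assumptions**

Fix $s>0$ and $Q>0$. Writing $s=k+a$ with $k$ an integer and $0<a\le1$, we denote by $C^s$ the Hölder space $C^{k,a}$.

**HK:** $K$ is Lipschitz on $\mathbb R_+$ and supported in $[0,1]$. Moreover $\int_{\mathbb R^d} K(\|z\|)dz=1$, and $\int_{\mathbb R^d}\|z\|^jK(\|z\|)dz=0$ for even $j$ with $0<j<s$.

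**Hf:** $\nu$ belongs to the class $\mathcal P$ of flight laws such that $\|f_\nu-1\|_{C^s}\le Q$.

These two assumptions are always in force. The next two concern only $(\mathcal M,x)$ and an integer $\delta\in[0,d-1]$. Set
$$N_h(v,\ell)=h^{-d}\int_0^\ell\mathbf 1_{B(x,h)}(\gamma_v(t))\,dt .$$

$\mathbf U(\delta)$**:** $\|N_h(\cdot,\ell)\|^2_{L^2(m)}\lesssim\ell h^{1-d}+\ell^2h^{-\delta}$ for all $\ell>0$ and $h\le h_0$.

$\mathbf S(\delta)$**:** Some compact connected group of isometries fixing $x$ has principal orbits of dimension $\delta$.

**Proposition 2.2.** $\mathbf U(d-1)$ and $\mathbf S(0)$ always hold. Both $\mathbf U(\delta)$ and $\mathbf S(\delta)$ hold in each of the following cases.

1. $\delta=0$, and either $\mathcal M$ is locally symmetric with nonpositive curvature (for example flat), or its geodesic flow is Anosov (for example in negative curvature).
2. $\delta=d-r$, and $\mathcal M$ is a compact symmetric space of rank $r$.
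3. $\delta=d-1$, and $x$ is a pole of revolution, that is, the isometries fixing $x$ act transitively on $S_x\mathcal M$.

The constant in $\mathbf U$ is uniform in $x$ for $\mathbf U(d-1)$ and in cases 1 and 2.

## 3 Minimax results

Let $\omega(L)=\int_0^L(1+u)^{-\beta}du$. Define $h_T$ as the unique solution of
$$Th^{2s}=h^{1-d}+\omega(h^{-s/\beta})\,h^{-\delta}, \tag{3}$$
and put $L_T=h_T^{-s/\beta}$ and $\varepsilon_T(\delta)=h_T^s$. Then
$$\varepsilon_T(\delta)\asymp T^{-s/D},\qquad D=\max\{2s+d-1,\ s+s/\beta+\delta\}.$$
The only exception is $\beta=1$, $\delta=d-1$, where $\varepsilon_T(\delta)\asymp(\log T/T)^{s/(2s+d-1)}$. Since $\omega(L)\gtrsim L^{1-\beta}$ for $L\ge1$, equation (3) gives $L_T\lesssim Th_T^s=o(T)$. Unless stated otherwise, $\hat f_T$ uses $h_T$ and $L_T$.

### 3.1 Rates in Mean Squared Error (MSE)

**Theorem 3.1.** Under $\mathbf U(\delta)$,
$$\sup_{\nu\in\mathcal P}\mathbb E_\nu\big(\hat f_T(x)-f_\nu(x)\big)^2\lesssim\varepsilon_T(\delta)^2+T^{-\beta}.$$
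Under $\mathbf S(\delta)$, with the infimum over all estimators,
$$\inf_{\tilde f}\sup_{\nu\in\mathcal P}\mathbb E_\nu\big(\tilde f-f_\nu(x)\big)^2\gtrsim\varepsilon_T(\delta)^2+T^{-\beta}.$$

The bounds match in the three cases of Proposition 2.2. For $\beta>1$ they match on every manifold, because then $\varepsilon_T(0)\asymp\varepsilon_T(d-1)$.

**Theorem 3.2.** Under $\mathbf U(\delta)$ and $\mathbf S(\delta)$, the estimator of KMY with the best deterministic bandwidth satisfies
$$\inf_{h\le h_0}\sup_{\nu\in\mathcal P}\mathbb E_\nu\big(f_T(x)-f_\nu(x)\big)^2\asymp\begin{cases}T^{-2s/(2s+d-1)}+T^{-2s\beta/(2s+\delta)},&\beta<1,\\[2pt] \varepsilon_T(\delta)^2,&\beta\ge1.\end{cases}$$
It attains the minimax order if $\delta=0$ or $\beta\ge(2s+\delta)/(2s+d-1)$. Otherwise it loses a power of $T$.

For example, take $s=2$ on the round sphere. Some estimator achieves the rate $T^{-4/(4+d)}$ of KMY over $\mathcal P$ if and only if $\beta\ge2/3$, and $f_T$ achieves it if and only if $\beta\ge(d+3)/(d+4)$. On a flat or negatively curved manifold, both thresholds equal $4/(d+4)$.

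### 3.2 Rates in Mean Integrated Squared Error (MISE)

The upper bounds are uniform in $x$ whenever $\mathbf U(\delta)$ is. Integrating them gives the following bound, which we do not claim to be sharp.

**Corollary 3.3.** In cases 1 and 2 of Proposition 2.2, and on every manifold with $\delta=d-1$,
$$\sup_{\nu\in\mathcal P}\mathbb E_\nu\int_{\mathcal M}(\hat f_T-f_\nu)^2d\mu\lesssim\varepsilon_T(\delta)^2+T^{-\beta}.$$

### 3.3 Convergence in probability

The term $T^{-\beta}$ comes from the rare event that very few flights are observed. It disappears in probability.

**Theorem 3.4.** Under $\mathbf U(\delta)$,
$$\lim_{A\to\infty}\limsup_{T\to\infty}\sup_{\nu\in\mathcal P}\mathbb P_\nu\big(|\hat f_T(x)-f_\nu(x)|>A\,\varepsilon_T(\delta)\big)=0 .$$
Under $\mathbf S(\delta)$, there is $c>0$ such that, for all large $T$,
$$\inf_{\tilde f}\sup_{\nu\in\mathcal P}\mathbb P_\nu\big(|\tilde f-f_\nu(x)|\ge c\,\varepsilon_T(\delta)\big)\ge1/4 .$$

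Three consequences follow.

* On every manifold the minimax rate lies between $\varepsilon_T(0)$ and $\varepsilon_T(d-1)$, and both extremes occur.
* On a compact symmetric space of rank $r$, the best exponent $s/(2s+d-1)$ is lost exactly when $\beta<s/(s+r-1)$.
* For $\beta<1$ the exponent is not a local invariant. Give $S^d$ a rotationally symmetric metric that is flat near a pole $x$. Near $x$ it is isometric to a flat torus, yet its rate $\varepsilon_T(d-1)$ is polynomially slower than the rate $\varepsilon_T(0)$ of the torus.

For $\beta\le1$ we do not determine the rate on an arbitrary manifold. We do show that the worst rate requires many geodesic loops. The statement is modelled on the theorem of Sogge, C. D. and Zelditch, S. (2002) on eigenfunction growth.

**Theorem 3.5.** Let $\beta\le1$, and suppose that $\{\xi\in S_x\mathcal M:\gamma_\xi(t)=x\text{ for some }t>0\}$ has measure zero. Then, for a suitable choice of $h$ and $L$ depending on $T$, we have $\hat f_T(x)-f_\nu(x)=o_p(\varepsilon_T(d-1))$ uniformly over $\mathcal P$.

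## 4 Proofs

### 4.1 Proof of Proposition 2.2

The trivial group gives $\mathbf S(0)$. In cases 2 and 3, the identity component of the isotropy group of $x$ has principal orbits of codimension $r$ and $1$ respectively. It remains to prove $\mathbf U$. Write $B=B(x,h)$ and $\mathrm{inj}=\operatorname{inj}(\mathcal M)$.

**Any manifold, and case 3.** A geodesic segment of length at most $\mathrm{inj}$ is minimizing, so it spends time at most $2h$ in $B$. Hence
$$N_h(v,\ell)\lesssim(1+\ell)h^{1-d}. \tag{4}$$
Since $\int N_h(\cdot,\ell)\,dm\lesssim\ell$, this proves $\mathbf U(d-1)$. By invariance of $m$, we also have
$$\|N_h(\cdot,\ell)\|_2^2\le2\ell h^{-2d}\int_{\{\gamma_v(0)\in B\}}\int_0^\ell\mathbf 1_B(\gamma_v(t))\,dt\,dm(v). \tag{5}$$

**Compact symmetric spaces.** Rank one is covered above, so let $r\ge2$. Let $G$ be the identity component of the isometry group, and let $A$ be a maximal flat through a point $o$. It is an embedded flat $r$-torus whose translations are induced by elements of $G$.

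By the polar integration formula (Helgason, S. (1984), Chapter I, §5), $m$ is the law of $\sigma\cdot a$, where $\sigma$ is Haar distributed in $G$ and $a$ is an independent unit vector of $T_oA$. The density of $a$ is proportional to a product of absolute values of roots, so it is bounded. By right invariance of Haar measure, we may also translate $a$ to an independent uniform point $y\in A$.

Let $F_\sigma$ be the restriction of $\mathbf 1_B\circ\sigma$ to $A$. Its support has diameter $O(h)$ in $A$, so its Fourier coefficients satisfy $|\widehat F_\sigma(k)|^2\lesssim h^r\|F_\sigma\|_2^2$. For $k\ne0$,
$$\int_{S^{r-1}}\Big|\int_0^\ell e^{itk\cdot a}dt\Big|^2da\le\int_{S^{r-1}}\min\Big\{\ell^2,\frac4{(k\cdot a)^2}\Big\}da\lesssim\frac\ell{|k|}.$$
This is the velocity averaging estimate of Golse et al. (1988). We apply Parseval's identity, split the sum at $|k|=1/h$, and use $\sum_{0<|k|\le1/h}|k|^{-1}\lesssim h^{1-r}$. We obtain
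$$\mathbb E_{y,a}\Big|\int_0^\ell F_\sigma(y+ta)\,dt\Big|^2\lesssim\ell^2|\widehat F_\sigma(0)|^2+\ell\sum_{k\ne0}\frac{|\widehat F_\sigma(k)|^2}{|k|}\lesssim(\ell^2h^r+\ell h)\|F_\sigma\|_2^2 .$$
The average of $\|F_\sigma\|_2^2$ over $\sigma$ is $\mu(B)\asymp h^d$. Multiplying by $h^{-2d}$ gives $\mathbf U(d-r)$.

**Locally symmetric spaces of nonpositive curvature.** Work in the universal cover, and fix $y$ within distance $h$ of a lift $\tilde x$ of $x$. The image of $d\xi\,dt$ under $(\xi,t)\mapsto\exp_y(t\xi)$ has density proportional to $1/j(z)$, where
$$j(z)=d(y,z)^{d-1}\prod_\lambda\frac{\sinh\lambda(H(z))}{\lambda(H(z))}.$$
The product runs over the positive roots with multiplicity, and $H(z)$ is the vector-valued distance from $y$ to $z$. Both $H$ and $u\mapsto\log(\sinh u/u)$ are Lipschitz. Hence $\log j$ has uniformly bounded oscillation on each of the disjoint balls $B(\tilde x',\mathrm{inj})$, where $\tilde x'\neq\tilde x$ is another lift of $x$.

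The mass of $B(\tilde x',h)$ is therefore at most $Ch^d$ times that of $B(\tilde x',\mathrm{inj})$. If the small ball is reached before time $\ell$, the large one lies in $B(y,\ell+C)$, whose mass is $\ell+C$. Each geodesic spends time at most $2h$ in $B(\tilde x,h)$. So the inner integral of (5), averaged over directions, is $O(h+h^d(\ell+1))$. This gives $\mathbf U(0)$.

**Anosov flows.** We use two results, passing to the orientation cover if necessary.

* Liverani, C. (2004): correlations of $C^1$ functions under a smooth contact Anosov flow are bounded by $Ce^{-c|t|}$ times the product of their $C^1$ norms.
* Guillarmou, C. (2017): for an Anosov geodesic flow there is a pseudodifferential operator $\Pi_0$ of order $-1$ on $\mathcal M$ such that $\int_{\mathbb R}\langle F,F\circ\varphi_t\rangle_{L^2(m)}dt=\langle\Pi_0F,F\rangle$ for every smooth function $F$ on $\mathcal M$ of mean zero.

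Choose a smooth $F$ with $h^{-d}\mathbf 1_B\le F\le h^{-d}\mathbf 1_{B(x,2h)}$ and $\|F\|_{C^1}\lesssim h^{-d-1}$. Put $C_F(t)=\langle F,F\circ\varphi_t\rangle\ge0$, an even function of $t$. The second result and the Sobolev inequality give
$$\Big|\int_0^\infty\big(C_F(t)-\mu(F)^2\big)dt\Big|\lesssim\|F-\mu(F)\|_{H^{-1/2}}^2\lesssim\|F\|^2_{L^{2d/(d+1)}}\lesssim h^{1-d}.$$
By the first result, the part of this integral beyond $\ell'=\ell+C\log(1/h)$ is $O(1)$ when $C$ is large. Since $C_F\ge0$ and $\mu(F)\lesssim1$,
$$\int_0^\ell C_F\le\int_0^{\ell'}C_F\lesssim\ell'+h^{1-d}\lesssim\ell+h^{1-d}.$$
Now (5) gives $\mathbf U(0)$. ∎

### 4.2 Properties of the walk

Let $V_t$ be the velocity at time $t$, and $R_t$ the time left until the next turn. The process $(V_t,R_t)$ is Markov. Its stationary density with respect to $m\otimes du$ is
$$\frac1{\nu(\ell)}\int_u^\infty p(\varphi_{u-\ell}v,\ell)\,w(\ell)\,d\ell\asymp(1+u)^{-1-\beta}. \tag{6}$$
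The same two-sided bound holds for the pair formed by $-V_t$ and the time since the last turn. Stationarity also gives Campbell's formula:
$$\mathbb E_\nu\sum_{t_i\le T}F(Z_i)=\frac{T}{\nu(\ell)}\,\nu(F). \tag{7}$$

Minimizing geodesics from any point cover $\mathcal M$, and the Jacobian of polar coordinates is bounded up to the diameter $\Delta$ of $\mathcal M$. Consequently:

(D) From any starting point, the law of the endpoint of the next flight dominates $c\mu$, even if only minimizing flights are counted.

**Proof of Proposition 2.1.** Consider the events that $X$ is a geodesic on $[-u,0]$, and that it is a geodesic on $[u,2u]$. By (6), each has probability $O(u^{-\beta})$, while their intersection has probability at least $cu^{-\beta}$. This proves the lower bound for large $u$, and monotonicity extends it to $u\ge1$.

For the upper bound we use a renewal coupling as in Lindvall, T. (1992). Each flight has conditional probability at least $c$ of lasting longer than $1$, so the expected number of turns in any unit interval is bounded. From any initial state with $R_0\le t$, it follows that
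$$\mathbb P(R_t>u)\lesssim\sum_{j\ge0}(1+j+u)^{-1-\beta}\lesssim(1+u)^{-\beta}. \tag{8}$$
Choose $A$ so that this probability is at most $1/2$ for $u=A$, and put $t_*=\Delta+A+1$.

For any $v$ and $z$, the map $\ell\mapsto\ell+d(\gamma_v(\ell),z)$ is nondecreasing and $2$-Lipschitz. It is at most $\Delta$ at $\ell=0$, and it is always at least $\ell$. Together with (D), this shows that the endpoint and total duration of two consecutive flights have a joint law dominating $c\,\mu\otimes\mathrm{Leb}$ on $\mathcal M\times[\Delta,t_*]$.

Suppose $R_0\le t-t_*$. With probability at least $1/2$ there is a turn in $[t-t_*,t-t_*+A]$. Two flights after the first such turn, the law of the position and time dominates $c\,\mu\otimes\mathrm{Leb}$ on $\mathcal M\times[t-1,t]$. Add one flight of length in $[1,2]$. The law of $(V_t,R_t)$ then dominates $c_*\lambda_*$, for a fixed probability $\lambda_*$ and a fixed $c_*\in(0,1/2]$.

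Now start two independent stationary copies. When their residual times are $R$ and $R'$, run both for time $\max(R,R')+t_*$ and make their states equal with probability $c_*$. Repeat after each failure. By (6) and (8), given that the $k$-th trial takes place, its duration has tail $O(u^{-\beta})$. Since $\sum_k1/(2k^2)<1$, the coupling time exceeds $u$ with probability at most
$$C\sum_{k\ge1}(1-c_*)^{k-1}\big(u/(2k^2)\big)^{-\beta}\lesssim u^{-\beta}.$$
This bounds $\alpha(u)$. ∎

**Lemma 4.1.** If $F\in L^2(\nu)$ and $\nu(F)=0$, then $\mathbb E_\nu\big(\sum_{t_i\le T}F(Z_i)\big)^2\lesssim T\,\nu(F^2)$.

*Proof.* We use the martingale decomposition of Gordin, M. I. and Lifšic, B. A. (1978). Let $P$ be the transition kernel of $Y_i=X_{t_i}$. By (D), $P(y,\cdot)\ge c\bar\nu$, so $P$ has norm at most $1-c$ on the mean-zero functions of $L^2(\bar\nu)$.

Let $F_0(y)$ be the $\nu$-mean of $F$ given the starting point $y$, and put $u=\sum_{j\ge0}P^jF_0$. Then $\bar\nu(u^2)\lesssim\nu(F^2)$, and the variables $D_i=F(Z_i)+u(Y_{i+1})-u(Y_i)$ are martingale differences. If $n$ is the number of turns in $(0,T]$, then
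$$\sum_{i\le n}F(Z_i)=\sum_{i\le n}D_i+u(Y_1)-u(Y_{n+1}).$$
The event $\{i\le n\}$ is determined before $Z_i$ is drawn. By (7), the first term therefore has second moment $\mathbb E\sum_{i\le n}D_i^2\lesssim T\nu(F^2)$. The square of the remainder is at most $2\sum_{i\le n}(u(Y_i)^2+u(Y_{i+1})^2)$, and (7) applies again. ∎

**Lemma 4.2.** For flight laws $\nu=p\rho$ and $\nu'=p'\rho$, the Kullback–Leibler divergence between the laws of $(X_t,0\le t\le T)$ is at most
$$C\|p-p'\|_\infty^2+CT\|p-p'\|_{L^2(\rho)}^2 .$$

*Proof.* The path is a function of $(V_0,R_0)$ and of the flights with $t_i\le T$. The two initial densities (6) are comparable, and their ratio is $1+O(\|p-p'\|_\infty)$. By the chain rule and (7), the flights contribute
$$\frac T{\nu(\ell)}\big[\mathrm{KL}(\nu,\nu')-\mathrm{KL}(\bar\nu,\bar\nu')\big].$$
Drop the negative term, and bound the two remaining divergences by $\chi^2$ divergences. ∎

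### 4.3 Upper bounds

Put
$$\theta=\frac{\nu(I_h\mathbf 1_{\{\ell\le L\}})}{\nu(\ell\mathbf 1_{\{\ell\le L\}})},\qquad F=(I_h-\theta\ell)\mathbf 1_{\{\ell\le L\}},$$
so that $\nu(F)=0$. By (1), **HK** and Taylor's formula,
$$\frac{\nu(I_h)}{\nu(\ell)}=\int K_hf_\nu\,d\mu=\int K(\|z\|)f_\nu(\exp_xhz)\,dz=f_\nu(x)+O(h^s).$$
Since $|I_h|\lesssim N_h$ and $p\le\Lambda$, the flights longer than $L$ contribute $O(L^{-\beta})$ to both $\nu(I_h)$ and $\nu(\ell)$. The denominator of $\theta$ is bounded below. Hence
$$|\theta-f_\nu(x)|\lesssim h^s+L^{-\beta},\qquad\nu(F^2)\lesssim W(h,L):=\int_0^L\big(\|N_h(\cdot,\ell)\|_2^2+\ell^2\big)w(\ell)\,d\ell. \tag{9}$$
Under $\mathbf U(\delta)$,
$$W(h,L)\lesssim h^{1-d}+\omega(L)h^{-\delta}. \tag{10}$$

**The estimator $\hat f_T$.** Let $b=\min\{\beta,2s/(2s+d-1)\}<1$. Let $\Omega_T$ be the event that the denominator in (2) is at least $c_0T$. We claim that $\mathbb P_\nu(\Omega_T^c)\lesssim T^{-b}$ when $c_0$ is small.

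First, $\mathbb P(t_1>T/4)\lesssim T^{-b}$ by (6). Given the past, $\ell_i\wedge T$ has bounded mean and second moment $O(T^{1-b})$. With $n=\lfloor cT\rfloor$ and $c$ small, Chebyshev's inequality for martingales gives $\mathbb P(\sum_{i\le n}\ell_i>T/4)\lesssim T^{-b}$. Outside these two events there are at least $n$ turns in $(0,T-L]$.

Next apply Lemma 4.1 to $\ell\mathbf 1_{\{\ell\le1\}}$ minus its mean, which is bounded below. Outside a further event of probability $O(1/T)$, the denominator is at least $c_0T$. This proves the claim.

On $\Omega_T$, the ratio in (2) differs from $\theta$ by at most $|\sum_{t_i\le T-L}F(Z_i)|/(c_0T)$. Projection does not increase the distance to $f_\nu(x)$. Thus Lemma 4.1 and (9) give
$$\mathbb E_\nu\big[(\hat f_T(x)-f_\nu(x))^2\mathbf 1_{\Omega_T}\big]\lesssim h^{2s}+L^{-2\beta}+W(h,L)/T. \tag{11}$$
For $h=h_T$ and $L=L_T$, this is $O(\varepsilon_T(\delta)^2)$ by (3) and (10). Off $\Omega_T$ the error is at most $\Lambda^2$, and $T^{-b}\lesssim T^{-\beta}+\varepsilon_T(\delta)^2$. The upper bounds of Theorems 3.1 and 3.4 follow.

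**The estimator $f_T$.** Define $\theta$ and $F$ with $L=T$; the bounds (9) and (10) remain valid. The quantities $T(f_T(x)-\theta)$ and $\sum_{t_i\le T}F(Z_i)$ differ by at most two integrals of $K_h(X_t)-\theta$. One is over $[0,R_0\wedge T]$. The other is over the part of the last flight lying after $T$ if that flight has length at most $T$, and over the part lying before $T$ otherwise.

Each of these integrals is bounded by $C(N_h(v,u\wedge T)+u\wedge T)$, for a pair $(v,u)$ whose density is $O((1+u)^{-1-\beta})$ by (6). Under $\mathbf U(\delta)$, its second moment is $O(Th^{1-d}+T\omega(T)h^{-\delta})$. Using Lemma 4.1, (9), (10) and $T^{-2\beta}\lesssim\omega(T)/T$, we get
$$\mathbb E_\nu\big(f_T(x)-f_\nu(x)\big)^2\lesssim h^{2s}+\frac{h^{1-d}}T+\frac{\omega(T)h^{-\delta}}T .$$
For $\beta<1$, choose $h=\max\{T^{-1/(2s+d-1)},T^{-\beta/(2s+\delta)}\}$. For $\beta\ge1$, choose $h=h_T$ and note that $\omega(T)\asymp\omega(L_T)$. This proves the upper bound of Theorem 3.2.

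**Proof of Theorem 3.5.** Fix $A>\mathrm{inj}$ and apply (5) with $\ell=A$. Times $t\le\mathrm{inj}$ contribute at most $2h$ to the inner integral. Later times contribute at most $C_Ah$, and they contribute nothing unless the parallel transport of $v$ to $x$ lies in
$$E_h=\Big\{\xi\in S_x\mathcal M:\min_{\mathrm{inj}\le t\le A}d(\gamma_\xi(t),x)\le C_Ah\Big\}.$$
As $h\downarrow0$, these sets decrease to a set of loop directions, so their measure tends to zero. For $h$ small enough, depending on $A$, we thus have $\|N_h(\cdot,A)\|_2^2\le CAh^{1-d}$ with $C$ independent of $A$.

Covering $[0,\ell]$ by intervals of length $A$ gives $\|N_h(\cdot,\ell)\|_2^2\lesssim(A+\ell^2/A)h^{1-d}$. Hence
$$W(h,L)\lesssim\big(A+\omega(L)/A\big)h^{1-d}+\omega(L).$$
Take $h_T$ from (3) with $\delta=d-1$, and set $h=\eta h_T$ and $L=h^{-s/\beta}$ for a fixed $\eta\in(0,1)$. Since $\beta\le1$, we have $\omega(L)\to\infty$. The right side of (11), divided by $\varepsilon_T(d-1)^2$, then has upper limit at most $C\eta^{2s}+C_\eta/A$. Let $A\to\infty$, and then let $\eta$ tend to zero slowly enough with $T$. ∎

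### 4.4 Lower bounds

We use Le Cam's two-point method (Tsybakov, A. B. (2009), Chapter 2). If two path laws have divergence at most $1/2$, then under one of them any estimator errs by at least half the gap between the targets, with probability at least $1/4$.

Fix a smooth $\Phi:\mathbb R_+\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. By interpolation, a function whose $C^j$ norm is $O(h^{-j})$ for each integer $j\ge0$ has $C^s$ norm $O(h^{-s})$. Below, $\kappa>0$ is a small constant.

**Short flights.** Let $\iota=\mathrm{inj}/4$. Let $\chi:\mathcal M\to[0,1]$ be smooth, equal to $1$ on $B(x,\iota)$ and supported in $B(x,2\iota)$. For $v\in S_y\mathcal M$ with $y\in B(x,2\iota)$, let $n(v)$ be the component of $\exp_y^{-1}x$ orthogonal to $v$. Set
$$U_h(v)=\chi(y)\,\Phi(\|n(v)\|/h).$$
This function is even, and $\|U_h\|_{C^j}\lesssim h^{-j}$. It satisfies $U_h(\varphi_t\xi)=1$ for $\xi\in S_x\mathcal M$ and $|t|\le\iota$. Moreover
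$$m(U_h)\lesssim\int\min\{1,h/d(x,y)\}^{d-1}d\mu(y)\lesssim h^{d-1}.$$
Define
$$p(v,\ell)=1+\kappa h^s\,\mathbf 1_{\{\ell\le2\iota\}}\big(U_h(\varphi_{\ell/2}v)-m(U_h)\big). \tag{12}$$
The reversal $(v,\ell)\mapsto(-\varphi_\ell v,\ell)$ preserves both $\rho$ and $p$, and it exchanges the endpoints of a flight. So $\nu=p\rho$ is a flight law for small $\kappa$. By (1), $f_\nu=1+\kappa h^se_h$, where
$$e_h=\beta\int_0^{2\iota}w(\ell)\int_{-\ell/2}^{\ell/2}\big(\overline{U_h\circ\varphi_t}-m(U_h)\big)dt\,d\ell .$$
We have $\|e_h\|_{C^j}\lesssim h^{-j}$, and $e_h(x)\ge c$ for small $h$. Therefore $\nu\in\mathcal P$, and
$$f_\nu(x)-1\gtrsim\kappa h^s,\qquad\|p-1\|_\infty\le\kappa,\qquad\|p-1\|_2^2\lesssim\kappa^2h^{2s+d-1}. \tag{13}$$

To perturb long flights we need a function that is constant along geodesics. The volume computation in the next lemma is the one behind the equivariant Weyl law of Brüning, J. and Heintze, E. (1978).

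**Lemma 4.3.** Assume $\mathbf S(\delta)$ with $\delta\ge1$. There are smooth flow-invariant functions $\psi_h:S\mathcal M\to[0,1]$, equal to $1$ above $B(x,h)$, with $\|\psi_h\|_{C^j}\lesssim h^{-j}$ and $m(\psi_h)\lesssim h^\delta$.

*Proof.* Let $G$ be the group, and give its Lie algebra $\mathfrak g$ an invariant inner product. Let $A_y:\mathfrak g\to T_y\mathcal M$ evaluate Killing fields at $y$. The angular momentum $J(v)=A_y^*v$ is constant along geodesics. Since $A_x=0$, we have $\|J(v)\|\le C_1d(x,y)$. Set
$$\psi_h=\Phi\big(\|J\|/(2C_1h)\big).$$
Only the bound on $m(\psi_h)$ needs proof.

The union $\mathcal M_0$ of the principal orbits has full measure. For $y\in\mathcal M_0$, let $\sigma_1,\dots,\sigma_\delta$ be the nonzero singular values of $A_y$. Principal isotropy groups are conjugate, so $\operatorname{vol}(Gy)=c\prod_j\sigma_j$ with $c$ independent of $y$.

The cone from the origin over $\{v\in S_y\mathcal M:\|J(v)\|\le2C_1h\}$ lies in a box with $\delta$ sides of lengths $4C_1h/\sigma_j$ and all other sides of length $2$. Thus $\overline{\psi_h}(y)\lesssim h^\delta/\operatorname{vol}(Gy)$. Since $\mathcal M_0\to\mathcal M_0/G$ is a Riemannian submersion, integration gives
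$$m(\psi_h)\lesssim h^\delta\operatorname{vol}(\mathcal M_0/G).$$
This volume is finite, because $\mathcal M/G$ is a compact Alexandrov space of dimension $d-\delta$ with curvature bounded below (Burago et al. (1992)). In cases 2 and 3 finiteness is also elementary, since $\mathcal M/G$ is a Lipschitz image of a maximal flat or of a segment. ∎

**Long flights.** Let $L=h^{-s/\beta}$ and $\tilde\omega=\int_0^L\ell^2w(\ell)d\ell\asymp\omega(L)$. Put
$$a(\ell)=\kappa h^s\,\ell\,\mathbf 1_{\{\ell\le L\}}/\tilde\omega .$$
Since $\omega(L)\gtrsim L^{1-\beta}=Lh^s$, we have
$$\|a\|_\infty\lesssim\kappa,\qquad\int a\,\ell\,w\,d\ell=\kappa h^s,\qquad\int a^2w\,d\ell\asymp\frac{\kappa^2h^{2s}}{\omega(L)}.$$

If $\delta\ge1$, compare $p_0=1$ with
$$p_1(v,\ell)=1+a(\ell)\big(\psi_h(v)-m(\psi_h)\big).$$
For each $\ell$, the measure $p_1(\cdot,\ell)m$ is flow-invariant, so $p_1\rho$ is a flight law for small $\kappa$. By (1), its marginal density is $1+\beta\kappa h^s(\overline{\psi_h}-m(\psi_h))$. At $x$ this equals $1+\beta\kappa h^s(1-O(h^\delta))$.

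If $\delta=0$, let $p_0$ be one fixed density of the form (12), with small enough amplitude that $\Lambda^{-1}<\inf p_0\le\sup p_0<\Lambda$. Its marginal density $f_0$ satisfies $f_0(x)>1$. Compare it with
$$p_1=\frac{p_0+a(\ell)}{1+\int aw\,d\ell}.$$
The added flights are isotropic, so $p_1\rho$ is a flight law for small $\kappa$. By (1), its marginal density is $1+(f_0-1)/(1+\beta\kappa h^s)$.

In both cases, for small $\kappa$ and $h$, the laws $\nu_i=p_i\rho$ belong to $\mathcal P$, and
$$|f_{\nu_1}(x)-f_{\nu_0}(x)|\gtrsim\kappa h^s,\qquad\|p_1-p_0\|_\infty\lesssim\kappa,\qquad\|p_1-p_0\|_2^2\lesssim\frac{\kappa^2h^{2s+\delta}}{\omega(L)}. \tag{14}$$

**Lower bounds of Theorems 3.1 and 3.4.** Take $h=h_T$. One of the two terms on the right of (3) is at least $Th^{2s}/2$. If it is the first, compare $\rho$ with (12) and use (13). Otherwise use the pair in (14). In either case, Lemma 4.2 bounds the divergence by $C\kappa^2$, while the targets differ by at least $c\kappa\varepsilon_T(\delta)$. Choosing $\kappa$ small proves Theorem 3.4, and gives the term $\varepsilon_T(\delta)^2$ in Theorem 3.1.

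For the term $T^{-\beta}$, compare $\rho$ with one fixed law $\nu$ of the form (12). On $\{R_0>T\}$ the observed path is determined by $V_0$. By (6), under both laws the distribution of $V_0$ restricted to this event dominates $cT^{-\beta}m$. The sum of the two risks of any estimator is therefore at least $cT^{-\beta}(f_\nu(x)-1)^2/2$. ∎

**Lower bound of Theorem 3.2.** If $\beta\ge1$ or $\delta=0$, it follows from Theorem 3.1. Let $\beta<1$ and $\delta\ge1$. Theorem 3.1 supplies the term $T^{-2s/(2s+d-1)}$. For the other term, fix a bandwidth $h\le h_0$.

We first bound the bias from below. Use (12) at scale $\eta h$, where $\eta$ is a small constant. By invariance of $m$ and (4),
$$\Big|\int K_h\,e_{\eta h}\,d\mu\Big|\lesssim h^{1-d}\,m(U_{\eta h})\lesssim\eta^{d-1},$$
whereas $e_{\eta h}(x)\ge c$. For this law the bias of $f_T(x)$ is at least $ch^s$ in absolute value. So the maximal risk is at least $ch^{2s}$, and we may assume that $h$ is small enough for $m(\psi_h)\le1/2$.

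Next consider the isotropic walk. The event $\{R_0>T\}$ has probability $(1+T)^{-\beta}$. Given this event, $V_0$ has law $m$ and $f_T(x)=I_h(V_0,T)/T$. The function $\psi_h$ is flow-invariant and equals $1$ above the support of $K_h$, so
$$\int\Big(\frac{I_h(v,T)}T-1\Big)\psi_h(v)\,dm(v)=1-m(\psi_h)\ge\frac12 .$$
By the Cauchy–Schwarz inequality and Lemma 4.3, the risk at $\rho$ is at least $cT^{-\beta}h^{-\delta}$. Finally,
$$\inf_h\big(h^{2s}+T^{-\beta}h^{-\delta}\big)\gtrsim T^{-2s\beta/(2s+\delta)}.$$

It remains to compare with Theorem 3.1. When $\beta<1$ and $\delta\ge1$, the exponent $2s\beta/(2s+\delta)$ is strictly smaller than both $\beta$ and $2s/(s+s/\beta+\delta)$. It is smaller than $2s/(2s+d-1)$ exactly when $\beta<(2s+\delta)/(2s+d-1)$. This gives the last assertion of the theorem. ∎

## References

Blanke, D. and Bosq, D. (2000), A family of minimax rates for density estimators in continuous time, *Stochastic Analysis and Applications*, 18:871–900.

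Bosq, D. (1998), *Nonparametric Statistics for Stochastic Processes: Estimation and Prediction*, second edition, Springer.

Brüning, J. and Heintze, E. (1978), Representations of compact Lie groups and elliptic operators, *Inventiones Mathematicae*, 50:169–203.

Burago, Yu., Gromov, M. and Perelman, G. (1992), A. D. Alexandrov spaces with curvature bounded below, *Russian Mathematical Surveys*, 47(2):1–58.

Castellana, J. V. and Leadbetter, M. R. (1986), On smoothed probability density estimation for stationary processes, *Stochastic Processes and their Applications*, 21:179–193.

Chaubet, Y., Godfried, E. J. and Tzou, L. (2026), Geodesic Lévy flights on Zoll surfaces, arXiv:2606.28744.

Chaubet, Y., Guedes Bonthonneau, Y., Lefeuvre, T. and Tzou, L. (2022), Geodesic Lévy flights and expected stopping time for random searches, arXiv:2211.13973.

Cleanthous, G., Georgiadis, A. G., Kerkyacharian, G., Petrushev, P. and Picard, D. (2020), Kernel and wavelet density estimators on manifolds and more general metric spaces, *Bernoulli*, 26(3):1832–1862.

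Deb, N. and Mukherjee, D. (2024), Trade-off between dependence and complexity for nonparametric learning: an empirical process approach, arXiv:2401.08978.

Divol, V., Guérin, H., Nguyen, D.-T. and Tran, V. C. (2024), Measure estimation on a manifold explored by a diffusion process, arXiv:2410.11777.

Golse, F., Lions, P.-L., Perthame, B. and Sentis, R. (1988), Regularity of the moments of the solution of a transport equation, *Journal of Functional Analysis*, 76:110–125.

Gordin, M. I. and Lifšic, B. A. (1978), The central limit theorem for stationary Markov processes, *Soviet Mathematics Doklady*, 19:392–394.

Guillarmou, C. (2017), Invariant distributions and X-ray transform for Anosov flows, *Journal of Differential Geometry*, 105:177–208.

Helgason, S. (1984), *Groups and Geometric Analysis*, Academic Press.

Kouadio, D. G.-A., Monsan, V. and Yao, A.-F., *Kernel density estimation for continuous time processes on Riemannian manifold*, conference communication.

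Lindvall, T. (1992), *Lectures on the Coupling Method*, Wiley.

Liverani, C. (2004), On contact Anosov flows, *Annals of Mathematics*, 159:1275–1312.

Pelletier, B. (2005), Kernel density estimation on Riemannian manifolds, *Statistics & Probability Letters*, 73(3):297–304.

Sköld, M. and Hössjer, O. (1999), On the asymptotic variance of the continuous-time kernel density estimator, *Statistics & Probability Letters*, 44:97–106.

Sogge, C. D. and Zelditch, S. (2002), Riemannian manifolds with maximal eigenfunction growth, *Duke Mathematical Journal*, 114:387–437.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Zaburdaev, V., Denisov, S. and Klafter, J. (2015), Lévy walks, *Reviews of Modern Physics*, 87:483–530.
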